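# The Shortest Experiment for the Steady-State Gain of a Linear System with Measured State and Switching Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many samples are needed to compute exactly the steady-state gain of an unknown linear system from data corrupted by a switching disturbance. We consider stable, controllable systems with $n$ exactly measured states and $m$ inputs. The disturbance enters the state equation with arbitrary size and direction, and it may react to current and past inputs. If it jumps at most $q-1$ times, at unknown instants, the shortest experiment has length $\max\{q(n+1)+1,\ n+m+2q-1\}$. A suitable random input of this length succeeds with probability arbitrarily close to one. Every shorter experiment, even an adaptive one, fails with probability at least $1/2$ on some system. With one more sample, almost every input succeeds against a disturbance that takes $q$ unknown values and switches among them arbitrarily often. Finally, if $q\ge2$ and the system and disturbance may depend on the entire input, almost every input succeeds if and only if the length is at least $(m+q+1)(n+1)$.

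## I. Introduction

Gradient-based controllers can regulate a stable linear system to the solution of an optimization problem using only its steady-state gain. Bianchin, Vaquero, Cortés, and Dall'Anese [1] showed, by means of the fundamental lemma [2], that this gain can be computed from a single transient. Their formula remains exact under an unknown constant disturbance, because the increments of the data are then noise-free. They left non-constant disturbances as a direction for future work. The question matters because a load that switches while the controller runs will typically also switch while the data are collected.

In this work, we ask how far exact recovery extends beyond constant disturbances, and at what cost in data. A jump of the disturbance does more harm than an outlier in a regression. Besides corrupting one equation, it moves the state, so it can erase excitation that took $n$ steps to build. Moreover, two competing models may place their jumps at different times. Discarding the samples that either model suspects would suggest a price of $2(n+1)$ samples per jump. We show that, for many jumps, the price is $n+1$, and that it need only be paid when the disturbance takes a new value.

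**Related Work.** For noise-free data, an online design identifies a system with measured state from $n+m$ samples [4]. The shortest input-output experiment was found in [5], and [6] proved that inputs that work for all controllable systems must be persistently exciting. These are the closest results to ours. Data with gaps at known times are covered by [7], and experiment design under bounded errors is studied in [8], [9]. The error that unknown noise causes in the formula of [1] is analyzed in [3].

Exact identification under sparse disturbances is studied in [10], [11], which give recovery conditions for convex estimators. Algebraic and sparsity-based methods for switched models appear in [12], [13]. We are not aware of earlier work that determines the minimal experiment length for the disturbances considered here.

We borrow three ideas: counting parameters to obtain generic identifiability [14], the wait-and-attack strategy from coding against causal adversaries [15], and Hautus' proof of Heymann's lemma [16].

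**Contributions.** We give three results for stable, controllable systems with exactly measured state. First, we prove a lower bound on the length of any adaptive, randomized experiment that computes the gain despite a causal disturbance with $q-1$ jumps (Theorem IV.1). Second, we attain this bound with arbitrarily small failure probability, and show that one more sample handles arbitrary causal switching among $q$ values (Theorem IV.2). Third, for $q\ge2$, we find the exact length from which almost every input works for all systems and all such disturbances simultaneously, causal or not (Theorem IV.5).

## II. Preliminaries

**Notation.** We write $u_{[0,k]}=(u_0,\dots,u_k)$ and $L:=n+1$. Intervals of times consist of integers. The vectors $\mathbf e_i$ form the canonical basis, and $J\in\mathbb R^{n\times n}$ is the shift matrix, with $J\mathbf e_i=\mathbf e_{i+1}$ for $i<n$ and $J\mathbf e_n=0$. "Null" and "almost every" refer to Lebesgue measure.

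Given a sequence $u$ of length $T$ and a polynomial $b(\sigma)=\sum_{i=0}^{\ell}b_i\sigma^i$, the sequence $b(\sigma)u$ has entries $\sum_i b_iu_{k+i}$, for $0\le k<T-\ell$. When several such sequences are added, all are truncated to the shortest length.

**Elimination of the State.** Consider

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad 0\le k<T,\tag{1}$$

with $x_k,w_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. We recall a standard computation.

**Lemma II.1 (Scalar Relation).** *Let $(A,B)$ be controllable, let $(\xi,\eta)\in\mathbb C^{n+m}$ be nonzero, and set $z_k=\xi^\top x_k+\eta^\top u_k$. If $p$ is monic of degree $\ell$ and $\xi^\top p(A)=0$, then*

$$p(\sigma)z=b(\sigma)u+h(\sigma)w,\tag{2}$$

*where $h(\sigma)=p(\sigma)\xi^\top(\sigma I-A)^{-1}$ is a polynomial of degree less than $\ell$, and $b=hB+p\eta^\top\neq0$.*

*Proof.* The matrix $p(\sigma)I-p(A)$ is divisible by $\sigma I-A$, so $h$ is a polynomial. Applying $h(\sigma)$ to $(\sigma I-A)x=Bu+w$ gives (2). If $b=0$, then $\eta=0$ and $\xi^\top(\sigma I-A)^{-1}B=0$, so $\xi=0$ by controllability. ∎

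**Persistency of Excitation.** A sequence $u$ is persistently exciting of order $\ell+1$ if $b(\sigma)u\ne0$ for every nonzero row polynomial $b=\sum_{i=0}^\ell b_i\sigma^i$. We need inputs for which $b(\sigma)u$ avoids a larger set than $\{0\}$. We say that a set *has $D$ parameters* if it lies in the image of a polynomial map of $D$ variables. A subset of $\mathbb C^N$ with fewer than $N$ parameters lies in the zero set of a nonzero polynomial, so its real points form a null set.

**Lemma II.2 (Generic Excitation).** *Let $\mathcal S\subset\mathbb C^{T-\ell}$ be closed under scalar multiplication and have $D$ parameters. If $T-\ell\ge m(\ell+1)+D$, then for almost every $u\in\mathbb R^{mT}$, no nonzero complex row polynomial $b=\sum_{i=0}^\ell b_i\sigma^i$ satisfies $b(\sigma)u\in\mathcal S$.*

*Proof.* Scale $b$ so that one entry of its highest nonzero coefficient equals one. There are finitely many positions for this entry, and each leaves at most $m(\ell+1)-1$ parameters. The equation $b(\sigma)u=\varphi$ recursively expresses $T-\ell$ scalar entries of $u$ as polynomials in $b$, $\varphi$, and the other entries. The exceptional inputs therefore have

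$$mT-(T-\ell)+m(\ell+1)-1+D<mT$$

parameters. ∎

Taking $\mathcal S=\{0\}$ recovers the fact that almost every input of length $(m+1)t-1$ is persistently exciting of order $t$.

## III. Problem Formulation

We observe $u_{[0,T-1]}$ and $x_{[0,T]}$ in (1). The pair $(A,B)$ and the disturbance $w$ are unknown, while $n,m,q\ge1$ are known. The goal is to compute

$$G=(I-A)^{-1}B.$$

**Assumption 1 (Plant).** The pair $(A,B)$ belongs to the set $\mathcal P$ of controllable pairs with $A$ Schur stable.

**Remark 1 (Relation to the Model of [1]).** In [1], the disturbance enters through an unknown matrix $E$, and one measures $y=Cx$ with $C$ invertible. Taking $y$ as the state and renaming $CEw_k$ as $w_k$ gives (1), with the same gain. We place no restriction on $E$. □

We consider two classes of disturbances:

- $\mathcal J_q$ contains the sequences with at most $q-1$ jumps, that is, times at which $w_{k+1}\neq w_k$.
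- $\mathcal W_q$ contains the sequences that take at most $q$ distinct values.

Thus $\mathcal J_q\subset\mathcal W_q$, and $q=1$ is the constant case treated in [1].

An *experiment of length $T$* chooses each $u_k$ as a Borel function of $x_{[0,k]}$ and a random seed. After observing $x_T$, it returns an estimate $\hat G$.

**Assumption 2 (Causal Disturbance).** The plant and $x_0$ are fixed before the experiment. Each $w_k$ is a Borel function of $u_{[0,k]}$ and of a second, independent seed. These functions may depend on the plant.

Assumption 2 covers disturbances fixed in advance, as well as those that react to the state or to the current input. It is removed in Section IV-C.

As in [1], we use the increments $d_k=x_{k+1}-x_k$ and $v_k=u_{k+1}-u_k$. With $\delta_k=w_{k+1}-w_k$, they satisfy

$$d_{k+1}=Ad_k+Bv_k+\delta_k,\qquad 0\le k\le T-2.\tag{3}$$

A triple $(A',B',w')$ is an *explanation* if it satisfies (1) for the observed data. Its mismatch $\Delta=[A-A',\ B-B']$ obeys

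$$\Delta\begin{bmatrix}x_k\\u_k\end{bmatrix}=w_k'-w_k.\tag{4}$$

The *pattern* of $w$ is the partition of $[0,T-1]$ into the level sets of $w$. We denote by $\mathcal L$ the space of scalar sequences that are constant on its cells, and by $\mathcal L'$ the corresponding space for $w'$. For $w,w'\in\mathcal W_q$, both spaces contain the constants and have dimension at most $q$.

## IV. Shortest Experiments under Switching Disturbances

The critical length is

$$T^*:=\max\{\,q(n+1)+1,\ \ n+m+2q-1\,\}.$$

### A. A Lower Bound for All Experiments

**Theorem IV.1 (Necessary Length).** *For every experiment of length $T<T^*$, there exist a plant and a disturbance in $\mathcal J_q$, satisfying Assumptions 1–2 with $x_0=0$, such that $\mathbb P(\hat G=G)\le1/2$.*

*Proof.* We give one construction for each term of $T^*$.

*Case $T\le qL$.* Let $A_\theta=J+\theta\mathbf e_n\mathbf e_n^\top$ and $B=[\mathbf e_1,0,\dots,0]$, with $\theta\in\{0,1/2\}$. Both plants lie in $\mathcal P$. Their gains differ, since the $(n,1)$ entry equals $1/(1-\theta)$.

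Whenever $k$ is a multiple of $L$, set $w_k=(I-A_\theta)x_k-Bu_k$, and hold this value for the next $n$ steps. This disturbance is causal, belongs to $\mathcal J_q$, and gives $d_k=0$ at those times. By (3), $d_{k+i}\in\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_i\}$ for $i<n$. Hence

$$d_{k+i+1}=Jd_{k+i}+Bv_{k+i},\qquad 0\le i<n.$$

The data, and therefore $\hat G$, do not depend on $\theta$. The claim holds for one of the two plants.

*Case $T\le n+m+2q-2$.* By padding the experiment, assume equality. Then (3) consists of $(n+m-1)+2(q-1)$ equations. Set $w_0=-Bu_0$, so that $x_1=0$, and keep $\delta_k=0$ in the first $n+m-1$ equations. Call this the first phase.

Suppose first that $\Theta=[A,B]$ has independent standard Gaussian entries. During the first phase, conditionally on the data and the experimenter's seed, $\Theta$ is known on the span $V$ of the vectors $(d_k,v_k)$ used so far. It remains standard Gaussian on $V^\perp$. Whenever $V$ grows, the image of the new vector under $[A-I,B]$ thus has a conditional density. Almost surely, this matrix has rank $\min\{n,\dim V\}$ on $V$.

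At the end of the phase, $\dim V\le n+m-1$, so $\ker[A-I,B]$ meets $V$ in dimension at most $m-1$. It therefore contains a vector outside $V$. Let $\Theta'=[A',B']$ be an independent draw from the conditional law of $\Theta$. Almost surely, $[A'-I,B']$ does not annihilate that vector, so the two kernels differ.

Now condition the Gaussian prior on the nonempty open set $\mathcal P$. The conditional laws are then also conditioned on $\mathcal P$, and null events remain null. Since $\ker[A-I,B]=\{(Gu,u):u\in\mathbb R^m\}$, the gains of $\Theta$ and $\Theta'$ differ almost surely.

After the first phase, the disturbance draws $\Theta'$ and uses a fair coin to order $\Theta,\Theta'$ as $\Theta_1,\Theta_2$. It sets

$$\delta_k=(\Theta_j-\Theta)\begin{bmatrix}d_k\\v_k\end{bmatrix},$$

with $j=1$ in the next $q-1$ equations and $j=2$ in the last $q-1$. This uses at most $q-1$ jumps.

The estimate $\hat G$ is a function of the experimenter's seed, the first-phase data, and $(\Theta_1,\Theta_2)$. Given these, exchangeability makes the true plant equally likely to be $\Theta_1$ or $\Theta_2$. The success probability is thus at most $1/2$ on average over the prior, and hence for some plant. ∎

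**Remark 2 (Deterministic Experiments).** A deterministic experiment that always succeeds needs $T\ge qL+m$. To see this, let $u_0,\dots,u_{m-1}$ be its inputs when it observes only zero states. Choose a row $b\ne0$ with $bu_0=\dots=bu_{m-1}$, and take $B=\mathbf e_1b$ and $w_0=-Bu_0$. Then $d_{m-1}=0$ without any jump, so the first construction can start at time $m-1$. For $n,m,q\ge2$, this bound exceeds $T^*$. □

### B. Exact Recovery with Random Inputs

The next result shows that Theorem IV.1 is tight, and that feedback is not needed to attain it.

**Theorem IV.2 (Sufficient Length).** *Let Assumptions 1–2 hold.*

*(i) Let $w\in\mathcal W_q$ and $T\ge\max\{q(n+1)+2,\ n+m+2q-1\}$, and draw the input from any density on $\mathbb R^{mT}$. With probability one, every explanation with $w'\in\mathcal W_q$ satisfies $(A',B')=(A,B)$.*

*(ii) Let $w\in\mathcal J_q$ and $T=T^*$. Take $v_k=\Lambda^k\omega_k$, where $\Lambda>0$ and $u_0,\omega_0,\omega_1,\dots$ are independent standard Gaussian vectors. With probability at least $1-2^{n+2}T/\Lambda$, every explanation with $w'\in\mathcal J_q$ and $A'$ Schur stable satisfies $(A',B')=(A,B)$.*

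For the proof, we need a description of the inputs that allow a mismatch of rank one.

**Lemma IV.3 (Rank-One Mismatch).** *Let $(A,B)$ be controllable, $w,w'\in\mathcal W_q$, and $\Delta=a[\xi^\top,\eta^\top]\ne0$. Let $p$ be the characteristic polynomial of $A$, and let $b,h$ be as in Lemma II.1. Then $p':=p+ha$ is monic of degree $n$, and*

$$b(\sigma)u\in\mathcal M+p(\sigma)\mathcal L'+p'(\sigma)\mathcal L,\qquad \mathcal M:=\sum_{i=0}^n\sigma^i(\mathcal L\cap\mathcal L').\tag{5}$$

*For fixed patterns, the union of these spaces over all monic $p'$ of degree $n$ has $(q-1)L+2$ parameters. The union over both $p$ and $p'$ has $qL+1$ parameters.*

*Proof.* Choose $\gamma$ with $\gamma^\top a=1$, and set $\alpha=\gamma^\top w\in\mathcal L$ and $\beta=\gamma^\top w'\in\mathcal L'$. By (4), $w'-w=az$, so $z=\beta-\alpha$. The components of

$$\bar w:=w-a\alpha=w'-a\beta$$

thus belong to $\mathcal L\cap\mathcal L'$. Substituting into (2) gives $b(\sigma)u=p(\sigma)\beta-p'(\sigma)\alpha-h(\sigma)\bar w$, which proves (5).

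Write $\dim(\mathcal L\cap\mathcal L')=q-j$. Since constants are shift-invariant, $\dim\mathcal M\le1+(q-1-j)L$. If $j=0$, the space in (5) equals $\mathcal M$, and both counts hold.

If $j\ge1$, we may replace $\mathcal L$ and $\mathcal L'$ in the last two summands by complements of their intersection, each of dimension at most $j$. Since $L\ge2$, this leaves at most

$$1+(q-1-j)L+2j\le(q-2)L+3$$

linear parameters. Each of $p'$ and $p$ adds $n$ more. ∎

*Proof of Theorem IV.2.* Condition on the seed of the disturbance, so that $w_k$ is a function of $u_{[0,k]}$. In both parts the input has a density, so null sets of inputs may be discarded. Since there are finitely many patterns, we may also fix those of $w$ and $w'$. Suppose that $\Delta\ne0$.

The space $(\mathcal L+\mathcal L')^\perp$ has dimension at least $T-2q+1$. Choose an echelon basis $\{\lambda^k:k\in K\}$ of it, with $\lambda^k_k=1$ and $\lambda^k_l=0$ for $l>k$. The entries of each basis vector sum to zero, so $0\notin K$. For $k\in K$, define

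$$\hat x_k=\sum_l\lambda^k_lx_l,\qquad \hat u_k=\sum_l\lambda^k_lu_l.$$

By (4), $(\hat x_k,\hat u_k)\in\ker\Delta$. Finally, let $\mathcal R=\operatorname{im}[B,AB,\dots,A^{n-2}B]$, with $\mathcal R=\{0\}$ if $n=1$.

*Step 1: $B'\ne B$.* Let $V_k$ be the span of the vectors $(\hat x_l,\hat u_l)$ with $l\in K$ and $l<k$. Both $V_k$ and $(\hat x_k,\hat u_k-u_k)$ depend only on $u_{[0,k-1]}$. By Fubini's theorem, outside a null set, $(\hat x_k,\hat u_k)\in V_k$ only if $\{0\}\times\mathbb R^m\subset V_k$.

This inclusion is impossible, because $V_k\subset\ker\Delta$ and $B'\neq B$. All the vectors $(\hat x_k,\hat u_k)$ are therefore independent. Thus $T-2q+1\le n+m-1$, contradicting $T\ge T^*$.

*Step 2: $B'=B$, and $A-A'$ does not vanish on $\mathcal R$.* Some row $\xi^\top$ of $A-A'$ satisfies $\xi^\top A^{\rho-1}B\ne0$ for a least integer $\rho\in[1,n-1]$. This row annihilates every $\hat x_k$. Call $k\in K$ *redundant* if $\hat x_k$ lies in the span of its predecessors. At most $n-1$ indices are not redundant. We show that redundant indices occur only just after $w$ takes a new value.

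Let $0=t_1<\dots<t_{\bar q}$, with $\bar q\le q$, be the times at which $w$ takes a value for the first time. Set $t_{\bar q+1}=T-1$. Fix $i$ and $u_{[0,t_i]}$. This fixes $x_{[0,t_i+1]}$ and, through the pattern, $w_{[0,t_{i+1}-1]}$. On the inputs that produce this pattern, $x_{[0,t_{i+1}]}$ therefore agrees with an affine function of the later inputs, for which

$$\partial x_l/\partial u_j=A^{l-1-j}B,\qquad t_i<j<l.$$

Let $N$ be the resulting affine matrix function with columns $\hat x_k$, $k\le t_{i+1}$. Outside a null set, which does not depend on $\xi$, it attains its maximal rank.

At such an input, every directional derivative $\dot N$ maps $\ker N$ into $\operatorname{im}N$. Otherwise, take $\tau\in\ker N$ with $\dot N\tau\notin\operatorname{im}N$. For small $\epsilon\neq0$, the image of $N+\epsilon\dot N$ contains both $\dot N\tau$ and a small perturbation of a basis of $\operatorname{im}N$, so the rank increases. In particular, $\xi^\top\dot N\tau=0$ for all $\tau\in\ker N$.

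A redundant $k\in[t_i+1,t_{i+1}]$ gives a vector of $\ker N$, which expands to a relation $\sum_{l\le k}\lambda_lx_l=0$ with $\lambda_k=1$. If $j:=k-\rho>t_i$, differentiating with respect to $u_j$ yields

$$0=\sum_{l=j+1}^{k}\lambda_l\,\xi^\top A^{l-1-j}B=\xi^\top A^{\rho-1}B,$$

a contradiction. Hence $k\le t_i+n-1$, and each interval contains at most $n-1$ redundant indices.

The first interval contains at most one. Indeed, set $k_0=\min\{n-1,t_2\}$. The increments $d_1,\dots,d_{k_0-1}$ are generated from $d_0$ by (3) without jumps. They can be made independent one at a time, as in [16]. If

$$Ad_j+\operatorname{im}B\subset\operatorname{span}\{d_1,\dots,d_j\},$$

then this span contains $\operatorname{im}B$ and is $A$-invariant, so it equals $\mathbb R^n$. The increments are therefore independent for almost every input. It follows that the relations $\sum_{l\le k_0}\lambda_lx_l=0$ with $\sum_l\lambda_l=0$ form a space of dimension at most one. Distinct redundant indices give independent relations, which proves the claim.

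Altogether,

$$T-2q+1\le|K|\le(n-1)+1+(q-1)(n-1).$$

This gives $T\le qL$, again contradicting $T\ge T^*$.

*Step 3: the remaining case in part (i).* Now $B'=B$ and $A-A'$ vanishes on $\mathcal R$. Controllability gives $\dim\mathcal R\ge n-1$. Thus $\mathcal R$ is a hyperplane, and $A-A'=a\xi^\top$ for a normal vector $\xi$ that depends only on the true plant.

In Lemma IV.3, the polynomial $p$ is fixed, and $b$ is the fixed constant row $\xi^\top A^{n-1}B\ne0$. Hence $(bu_0,\dots,bu_{T-n-1})$ lies in a fixed set with $(q-1)L+2$ parameters. For $T\ge qL+2$, this number is less than $T-n$, so the input lies in a null set. This proves (i).

*Step 4: the remaining case in part (ii).* By (i), we may assume $T=qL+1$. Keep $a,\xi,b$ from Step 3, and let $\zeta_k=\xi^\top d_k$. Let $S,S'\subset[0,qL-1]$ be the supports of $\delta$ and $\delta'$, and let $Z$ be the complement of their union. By (4),

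$$\delta'_k-\delta_k=a\zeta_k,$$

so $\zeta_k=0$ on $Z$.

If $S\setminus S'$ is nonempty, let $t$ be its least element. Then $\zeta_t\neq0$, and $a=-\delta_t/\zeta_t$ is determined by $u_0$ and $v_{[0,t]}$. Let $F$ consist of $-1$, the elements of $S\cap S'$, and $t$ if it exists.

Take $k\in Z$, and let $f$ be the largest element of $F$ below $k$. Between $f+1$ and $k$, the increments obey $d_{l+1}=A_ld_l+Bv_l$ with $A_l\in\{A,A'\}$, where $A'$ is used only if $f\ge t$. Both $d_{f+1}$ and these matrices are thus determined by $u_0$ and $v_{[0,f]}$.

If $k>f+n$, then $\zeta_k$ is affine in the later inputs. Its coefficient of $v_{k-n}$ is $b$, because $A$ and $A'$ agree on $\mathcal R$. Hence, outside a null set,

$$Z\subset\bigcup_{f\in F}[f+1,f+n].\tag{6}$$

Write $\kappa=|S\cap S'|$. If $t$ does not exist, then $S\subset S'$, and (6) gives $qL\le(q-1)+nq$, which is false. So $t$ exists, $\kappa\le q-2$, and

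$$qL=|S\cup S'|+|Z|\le2(q-1)-\kappa+n(\kappa+2)\le qL.$$

Equality forces $|Z|=n|F|$. Every interval in (6) is therefore contained in $Z$.

Let $f$ now be the element of $F$ preceding $t$. We have $\zeta_{f+1}=\dots=\zeta_{f+n}=0$ and $\zeta_{t+n}=0$. Moreover, $t$ is the only element of $S$ in $[f+1,t+n]$. Applying (2) to (3), with $\delta_t=-a\zeta_t$, gives

$$\zeta_{k+n}+\sum_{i=0}^{n-1}c_{k,i}\zeta_{k+i}=bv_k,\qquad f<k\le t,$$

where $c_{k,i}$ is the coefficient of $\sigma^i$ in $p$ or in $p'=p+ha$. These are the characteristic polynomials of $A$ and $A'$, so stability gives $|c_{k,i}|\le\binom ni$.

Suppose that $|bv_{k+1}|\ge2^{n+2}|bv_k|>0$ for all $k$. Induction then yields

$$\tfrac12|bv_k|\le|\zeta_{k+n}|\le2|bv_k|,\qquad f<k\le t,$$

which contradicts $\zeta_{t+n}=0$. Each ratio $b\omega_{k+1}/b\omega_k$ is standard Cauchy, so the supposition fails with probability at most $2^{n+2}T/\Lambda$. ∎

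Theorem IV.2(i) leads to a version of the formula of [1] with one additional linear constraint.

**Corollary IV.4 (Data-Driven Formula).** *In the setting of Theorem IV.2(i), let $U=[u_0,\dots,u_{T-1}]$, $X=[x_0,\dots,x_{T-1}]$, and $X_+=[x_1,\dots,x_T]$. Let the rows of $P$ be the indicators of any partition of $[0,T-1]$ into at most $q$ cells such that the rows of $X_+$ lie in the span of those of $X$, $U$, and $P$. With probability one, the equations*

$$(X_+-X)M=0,\qquad UM=I,\qquad PM=0$$

*are solvable, and every solution satisfies $G=XM$.*

*Proof.* The pattern of $w$ is one such partition. Any such partition gives an explanation, so $X_+=AX+BU+WP$ for some $W$. Every solution thus satisfies $XM=AXM+B$, that is, $XM=G$.

If a nontrivial combination of the rows of $X$ and $U$ lay in the row space of $P$, adding its coefficients to a row of $[A,B]$ would give a different explanation. Hence there is an $M$ with $PM=0$, $XM=G$, and $UM=I$. It satisfies $X_+M=AG+B=XM$. ∎

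**Remark 3 (Interpretation).** The lower bound concerns $G$ alone, while the upper bound recovers $(A,B)$. For $\mathcal J_q$, the gain therefore takes as many samples as the full model. Moreover, the first construction in Theorem IV.1 uses jump times that can be announced in advance. When $m\le(q-1)(n-1)+1$, knowing these times does not shorten the experiment at all. □

### C. Inputs That Work for Every Plant and Disturbance

We now drop Assumption 2. Adapting the terminology of [6], we call an input *universal* for a class of disturbances if, for every state sequence, all explanations with plant in $\mathcal P$ and disturbance in that class have the same gain.

**Theorem IV.5 (Universal Inputs).** *Let $q\ge2$. The following hold for both $\mathcal J_q$ and $\mathcal W_q$.*

*(i) If $T\ge(m+q+1)(n+1)$, almost every input is universal.*

*(ii) If $T<(m+q+1)(n+1)$, the non-universal inputs contain a nonempty open set.*

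*(iii) If $T\le(m+q-1)(n+1)$, no input is universal.*

The negative statements use plants in observer form. Given a row polynomial $b=\sum_{i=0}^nb_i\sigma^i$, let $\bar B$ have rows $b_0,\dots,b_{n-1}$. For a real monic $p$ of degree $n$, let $\mathbf p=(p_0,\dots,p_{n-1})^\top$ and

$$A_p=J-\mathbf p\,\mathbf e_n^\top,\qquad B_p=\bar B-\mathbf p\,b_n.$$

The characteristic polynomial of $A_p$ is $p$. Its left eigenvector at a root $\mu$ is $(1,\mu,\dots,\mu^{n-1})$, whose product with $B_p$ is $b(\mu)$. The plant thus lies in $\mathcal P$ whenever $p$ is Schur and shares no root with $b$. Summing the rows of the steady-state equation shows that its gain satisfies

$$\mathbf e_n^\top G_p+b_n=b(1)/p(1).\tag{7}$$

**Lemma IV.6 (Indistinguishable Plants).** *Suppose that $\varphi=b(\sigma)v$ vanishes outside disjoint blocks $[t-n,t]$, $t\in\mathcal T$, contained in its index range. Then there is a state sequence that every $(A_p,B_p)$ explains with jumps only in $\mathcal T$. No jump is needed at $t$ if $(\varphi_{t-n},\dots,\varphi_t)$ is a multiple of $(1,p_{n-1},\dots,p_0)$.*

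*Proof.* Set $g_t=(\varphi_t,\dots,\varphi_{t-n+1})^\top$ for $t\in\mathcal T$, and $g_k=0$ otherwise. Define

$$d_{k+1}=Jd_k+\bar Bv_k-g_k,\qquad z_k=\mathbf e_n^\top d_k+b_nv_k.$$

Choose the entries of $d_0$ so that $z_0=\dots=z_{n-1}=0$. Unrolling the recursion gives

$$z_{k+n}=\varphi_k-\sum_{i=0}^{n-1}\mathbf e_{i+1}^\top g_{k+i}.$$

Thus $z$ vanishes outside $\mathcal T$, and $z_t=\varphi_{t-n}$ on $\mathcal T$. Let $x_0=0$ and $x_{k+1}=x_k+d_k$. By (3), the disturbance required by $(A_p,B_p)$ has increments $\mathbf pz_k-g_k$, which proves both claims. ∎

*Proof of Theorem IV.5.* It suffices to prove (i) for $\mathcal W_q$, and (ii)–(iii) for $\mathcal J_q$. Prefixes of non-universal inputs are non-universal, so in (ii)–(iii) we take the largest allowed $T$.

*(i)* Fix the two patterns and suppose that $\Delta\ne0$. If $\Delta$ has rank one, Lemmas IV.3 and II.2 place $u$ in a null set, because $T-n\ge mL+qL+1$.

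If $\Delta$ has rank at least two, choose a complex eigenvector $\chi$ of $A$. Some nonzero complex row $[\xi^\top,\eta^\top]=\gamma^\top\Delta$ satisfies $\xi^\top\chi=0$. The rows that annihilate $\chi$ form an $A$-invariant space of dimension $n-1$. Hence $\xi^\top p(A)=0$ for a monic $p$ of degree $n-1$.

By (4), $z=\gamma^\top w'-\gamma^\top w$. After complexifying the spaces, (2) gives

$$b(\sigma)u\in\sum_{i=0}^{n-1}\sigma^i\mathcal L+p(\sigma)\mathcal L'.$$

Counting the constants only once, the union of these spaces over $p$ has

$$D=1+(q-1)n+(q-1)+(n-1)=qL-1$$

parameters. Since $T-(n-1)\ge mn+D$, Lemma II.2 applies again.

*(ii)* Let $T=(m+q+1)L-1$. The sequence $\varphi=b(\sigma)v$ consists of $mL-1$ initial entries followed by $q$ blocks of length $L$.

By Lemma II.2 with $\mathcal S=\{0\}$, for almost every $v$ the initial entries vanish for a nonzero $b$ that is unique up to scale. Since $mL-1\ge mn$, the same lemma gives $b_n\ne0$. Applied to the increments of $v$, it shows that $b$ is not divisible by $\sigma-1$, so $b(1)\ne0$. Fix such $v$ and $b$.

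Choose distinct $\theta,\theta'\in(0,1)$ that are not roots of $b$, and set $p=(\sigma-\theta)^n$ and $p'=(\sigma-\theta')^n$. Because $b_n\ne0$, the later inputs can assign the remaining entries of $\varphi$ freely. Make the first block equal to $(1,p_{n-1},\dots,p_0)$, and the second equal to the corresponding vector for $p'$. By Lemma IV.6, both plants explain the same data with at most $q-1$ jumps each. Their gains differ by (7).

Under a small perturbation of the input, $b$ can be chosen to vary continuously. The two blocks remain multiples of the coefficient vectors of monic polynomials close to $p$ and $p'$. Stability, controllability, and inequality of the gains all persist, which proves (ii).

*(iii)* Let $T=(m+q-1)L$. Now $\varphi$ has $(m-1)L$ initial entries followed by $q-1$ blocks. By Lemma IV.6 and (7), with $p,p'$ chosen as above, it suffices to find $b$ with $b(1)\ne0$ for which the initial entries vanish. This is trivial for $m=1$.

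Suppose that $m\ge2$ and no such $b$ exists. By duality, there are scalar polynomials $\alpha_1,\dots,\alpha_m$, of degree less than $(m-1)L$, such that

$$(\alpha_i(\sigma)v)_k=\mathbf e_i,\qquad 0\le k\le n.$$

The identity $\sum_i\beta_i\alpha_i=0$, with $\deg\beta_i\le n$, imposes $mL-1$ linear equations on $mL$ unknowns. Take a nonzero solution and divide out common factors $\sigma-1$, so that some $\beta_i(1)\neq0$. Applying the identity to $v$ at time zero gives $\sum_i\beta_i(1)\mathbf e_i=0$, a contradiction. ∎

Theorem IV.5 shows that anticipation does not raise the price of an additional value, which remains $n+1$ samples. It does restore the product $mn$ that is familiar from persistency of excitation and is absent from $T^*$.

## V. Illustrative Examples

The first example shows that no order of persistency of excitation protects against even one jump. Let $m=1$ and $T=2t$, with $u_k=0$ for $k<t$ and $u_k=1$ otherwise. Both $u$ and its increments are persistently exciting of order $t$. Yet $w=-Bu$ belongs to $\mathcal J_2$ and keeps the state at zero for every plant. Likewise, a disturbance in $\mathcal W_2$ can cancel any binary test signal.

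The second example explains the extra sample in Theorem IV.2(i). Let $n=m=1$ and $q=2$, so that $T^*=5$. The data

$$u=(0,2,1,2,4),\qquad x=(0,0,2,2,3,5)$$

have two stable explanations:

| $(A,B)$ | $w$ | $G$ |
|---|---|---|
| $(0,1)$ | $(0,0,1,1,1)$ | $1$ |
| $(1/2,1)$ | $(0,0,0,0,-1/2)$ | $2$ |

For the plant $(0,1)$ and any input, a causal disturbance with one jump can enforce $d_0=d_2=0$. When $v_0v_1\ne0$, this creates a second explanation with $A'=-v_1/v_0$, which is stable exactly when $|v_1|<|v_0|$. Five independent standard Gaussian inputs therefore leave $G$ ambiguous with positive probability. A sixth sample removes the ambiguity almost surely. The growing input of Theorem IV.2(ii) instead makes the second explanation unstable with high probability.

## VI. Conclusions

The exact computation of the steady-state gain in [1] extends from constant disturbances to those that switch arbitrarily among a known number of unknown values. For causal disturbances with $q-1$ jumps, the shortest experiment has length exactly $\max\{q(n+1)+1,\ n+m+2q-1\}$. For causal disturbances with $q$ values, we determined the length to within one sample.

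The results require exact state measurements, and our recovery procedure searches over switching patterns. We make no claim about its efficiency or its sensitivity to noise. The exact length of the shortest deterministic adaptive experiment remains open. So does that of the shortest specially designed universal input, which Theorem IV.5 locates to within $2n+1$ samples.
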